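# Ranked, Not Rated: Rankings Determine the Reward Hidden behind Its Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be steered toward an unavailable oracle reward by composing cheap surrogates. Across tilt strengths, the KL-optimal composition depends on the entire conditional law of the oracle, including the variation that no surrogate sees. Rankings look too weak to reveal this law, because any increasing transformation of the annotator's utilities leaves them unchanged. We prove that, for bounded rewards, rankings nevertheless determine the joint law of oracle and surrogates up to an additive constant. No item is shown twice, and no model links the oracle to the surrogates. Under Thurstone noise this holds exactly when the two are dependent. Under Plackett–Luce noise it can fail only if all conditional Laplace transforms are polynomials in a single entire function. Under a completeness condition, lists of four suffice. Three suffice among complete instances, and pairs do not. A two-stage fit therefore converges to the best composition at every tilt strength, with no mismatch term. Its rate is polynomial for analytic models, while without a model we prove a logarithmic lower bound.

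## 1 Introduction

Inference-time steering tilts a pretrained model by a reward. The reward of interest, $R^*$, is often too costly to query, but several cheap surrogates $\mathbf R$ are available. Sargood et al. (2026) propose MARTINI, which learns a composition $g\circ\mathbf R$ from offline feedback and steers with it. They show that the best composition at strength $\beta$ is $\beta^{-1}\log\mathbb E[e^{\beta R^*}\mid\mathbf R]$.

With numerical feedback this is a regression target. With rankings, it is unclear whether it can be learned at all. Their steering guarantee for Plackett–Luce fitting is an expansion as $\beta\downarrow0$. It contains a mismatch between the population fit and $\mathbb E[R^*\mid\mathbf R]$ that more data do not remove.

There are reasons to blame the data. Comparisons with hidden context do not determine expected utility in general (Siththaranjan et al., 2024). Classical identification theorems for unobserved heterogeneity assume that it is independent of the covariates (Elbers and Ridder, 1982) or that each unit is observed repeatedly (Honoré, 1993). Neither assumption holds here. So we ask: *can rankings of items that are each seen once reveal the part of the reward that the surrogates miss?*

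**Present work.** We show that they can, under both standard ranking models.

1. **Identification.** Rankings determine the joint law of $(\mathbf R,R^*)$ up to a shift of $R^*$, apart from explicit degenerate cases (Theorem 1). They therefore determine the optimal composition and the information floor at every $\beta$.
2. **List length.** Among complete instances, three is the exact list length needed. Four rules out every bounded alternative (Theorem 2).
3. **Learning.** We give a consistent fit for arbitrary compact composition classes, a polynomial rate for analytic models, and a nonparametric lower bound (Theorem 3).

## 2 Background and Preliminaries

**Notation.** For $x$ drawn from the base model $p_1$, put $Z=\mathbf R(x)\in\mathbb R^k$, $Y=R^*(x)$ and $W=e^Y$. An *instance* is a joint law $P$ of $(Z,Y)$ with $Y$ bounded. We write $p$ and $P_Y$ for its marginals, and $P_z$ for the law of $Y$ given $Z=z$. A *translate* of $P$ is the law of $(Z,Y+c)$ for a constant $c$. A *cell* is a Borel set $B$ with $p(B)>0$. Tildes mark objects built from a second instance $\tilde P$.

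### 2.1 Surrogate tilts

For $\beta>0$, let $q^*\propto p_1e^{\beta R^*}$ and $q_g\propto p_1e^{\beta g\circ\mathbf R}$. Their surrogate marginals are $\rho_P\propto\mathbb E[e^{\beta Y}\mid Z]\,p$ and $\rho_g\propto e^{\beta g}p$. The chain rule gives (Sargood et al., 2026, Proposition 1)

$$\mathrm{KL}(q^*\|q_g)=\mathcal K_{\min}+\mathcal E_P(g),\qquad \mathcal E_P(g):=\mathrm{KL}(\rho_P\|\rho_g),$$

where the floor $\mathcal K_{\min}$ does not depend on $g$. The excess $\mathcal E_P$ vanishes at

$$g^{\mathrm{opt}}_P(z)=\beta^{-1}\log\mathbb E[e^{\beta Y}\mid Z=z].$$

Translating $P$ adds a constant to $g^{\mathrm{opt}}_P$. It leaves the tilts, $\mathcal K_{\min}$ and the recovery floor $\bar v=\mathbb E\,\mathrm{Var}(Y\mid Z)$ unchanged.

### 2.2 Preference modelling

The annotator receives $m$ independent items and sorts them by $X_i=Y_i+\xi_i$, where the $\xi_i$ are i.i.d. and independent of the items. Standard Gumbel noise gives the Plackett–Luce (PL) model (Yellott, 1977). Standard normal noise gives the Thurstone model. The noise law is known to the learner.

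## 3 Method

### 3.1 Problem Setup

As in MARTINI, the learner uses only the surrogate vectors in ranked order. Let $Q_m(P)$ be their law. Write $P\equiv_m\tilde P$ if $Q_m(P)=Q_m(\tilde P)$, and $P\equiv\tilde P$ if this holds for all $m$. Deleting a uniformly random entry turns $Q_m$ into $Q_{m-1}$, so $\equiv_m$ implies $\equiv_{m-1}$.

We call $P$ **identified** if every instance $\tilde P\equiv P$ is a translate of $P$. The alternative $\tilde P$ may have any finite reward range.

We call $P$ **complete** if $Y$ has infinite support and, for bounded Borel $f$,

$$\mathbb E[f(Y)\mid Z]=0\ \text{a.s.}\quad\Longrightarrow\quad f(Y)=0\ \text{a.s.}$$

One distorted, noisy copy of the oracle among the surrogates is enough for this implication (§4).

### 3.2 Training

For training, map the surrogates into $[0,1]^k$ and assume a known bound $\Delta$ on the reward range. Let $\mathcal P$ be a weakly closed set of laws on $[0,1]^k\times[0,\Delta]$ that contains a translate of $P$. It may consist of all such laws. We observe $n$ independent lists of length $m$.

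**Fitting the law.** Enumerate as $\chi_1,\chi_2,\dots$ all monomials in the coordinates of ranked lists of all lengths, where $\chi_j$ acts on lists of length $\ell_j$. Put $T_j(P)=\int\chi_j\,dQ_{\ell_j}(P)$. For $\ell_j\le m$, let $\hat T_j$ be the average of $\chi_j$ over one uniformly random sublist of each observed list. Choose $\hat P\in\mathcal P$ to minimize, within $1/n$,

$$\sum_{j:\,\ell_j\le m}2^{-j}\,|T_j(\hat P)-\hat T_j|.$$

**Fitting the composition.** Given a class $\mathcal G$, let $\hat g$ maximize $J_{\hat P}$ over $\mathcal G$, where

$$J_P(g)=\beta\,\frac{\mathbb E_P[g(Z)e^{\beta Y}]}{\mathbb E_P[e^{\beta Y}]}-\log\mathbb E_P[e^{\beta g(Z)}].$$

The sum $\mathcal E_P(g)+J_P(g)$ does not depend on $g$. One fitted law $\hat P$ serves every $\beta$.

### 3.3 Theoretical Results

We answer three questions. **Q1.** *What do rankings determine?* **Q2.** *How long must the lists be?* **Q3.** *What can be learned from finitely many?*

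For a cell $B$, define

$$L_B(t)=\mathbb E[e^{-tW}\mid Z\in B],\qquad w_B=\operatorname{ess\,sup}(W\mid Z\in B).$$

> **Theorem 1 (Identification).** Let $P$ be any instance.
>
> (i) *(Thurstone.)* $P$ is identified if and only if $Z$ and $Y$ are dependent. In either case, rankings determine $g^{\mathrm{opt}}_P$ up to a constant for every $\beta$.
>
> (ii) *(Plackett–Luce.)* If $\tilde P\equiv P$ is not a translate of $P$, there are entire functions $h,\tilde h$ and polynomials $\gamma_B$ such that, for every cell $B$,
> $$L_B=\gamma_B\circ h,\qquad \tilde L_B=\gamma_B\circ\tilde h .$$
>
> (iii) *(Criteria.)* Under PL, $P$ is identified if the laws of $Y$ given $Z\in B$ span an infinite-dimensional space. It is also identified if $w_B/w_{B'}$ is irrational for some two cells.

This answers **Q1**. For an identified instance, rankings determine every optimal tilt and both floors, $\mathcal K_{\min}$ and $\bar v$. A single binary surrogate can suffice. The PL exceptions are fragile: if $0<p(B)<1$, adding $c$ to the reward on $B$ gives an identified instance for all but countably many $c$.

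The proof is geometric. Rankings reveal the curve traced by the conditional distribution functions of $X$, but not its parametrization. Bounded rewards make the parametrization entire in a suitable coordinate. Any two entire parametrizations factor through a common one, and growth estimates leave almost no room for the factors.

> **Theorem 2 (List Length).** Let $P$ be complete, under either noise model.
>
> (i) *(Four.)* Every instance $\tilde P\equiv_4P$ is a translate of $P$.
>
> (ii) *(Three.)* Every complete instance $\tilde P\equiv_3P$ is a translate of $P$.
>
> (iii) *(Two.)* Suppose also that $P_z\ge cP_Y$ for some $c>0$ and almost every $z$. Then there is a complete $\tilde P\equiv_2P$ such that $g^{\mathrm{opt}}_{\tilde P}-g^{\mathrm{opt}}_P$ is nonconstant for every $\beta>0$.

This answers **Q2**. With pairs, a mismatch can be forced on every method. With lists of four from a complete instance, any remaining mismatch comes from the fitting procedure.

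For the lower bound, define

$$\delta(z)=\frac{\mathbb E[Ye^{\beta Y}\mid Z=z]}{\mathbb E[e^{\beta Y}\mid Z=z]}\ \ \text{(Thurstone)},\qquad \delta(z)=\frac{\beta-1}{2}\,\frac{\mathbb E[e^{(\beta-1)Y}\mid Z=z]}{\mathbb E[e^{\beta Y}\mid Z=z]}\ \ \text{(PL)}.$$

> **Theorem 3 (Learning).** Fix $\beta>0$ and either noise model.
>
> (i) *(No mismatch.)* Suppose that $P$ is identified and $m\to\infty$ with $n$, or that $P$ is complete and $m\ge4$. For every compact $\mathcal G\subset C([0,1]^k)$, as $n\to\infty$,
> $$\mathrm{KL}(q^*\|q_{\hat g})\longrightarrow\min_{g\in\mathcal G}\mathrm{KL}(q^*\|q_g)\quad\text{in probability.}$$
>
> (ii) *(Polynomial rate.)* Let $\mathcal P=\{P^\theta:\theta\in\Theta\}$ for a compact cube $\Theta$, with common marginal $p$ and conditional laws having atoms $y_i(z,\theta)$ of mass $\pi_i(z,\theta)$, $i\le s$. Assume that $y_i,\pi_i$ are real analytic near $[0,1]^k\times\Theta$, and that $P\in\mathcal P$ is identified. Then there are $m_0,C<\infty$ and $\alpha>0$ such that, for all $m\ge m_0$,
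> $$\mathbb E\,\mathcal E_P(g^{\mathrm{opt}}_{\hat P})\le Cn^{-\alpha}.$$
>
> (iii) *(Nonparametric limit.)* Suppose that $\delta(Z)$ is nonconstant. Let $I$ be a compact interval whose interior contains the support of $Y$. There is $c>0$ with the following property. For all large $N$, some $\tilde P$ with marginal $p$ and rewards in $I$ forces every learner $\hat g$ that sees rankings of $N$ items in total to satisfy
> $$\max_{P'\in\{P,\tilde P\}}\mathbb E_{P'}\,\mathcal E_{P'}(\hat g)\ge c/\log^2N.$$
> If $Z$ and $Y$ are dependent, the hypothesis on $\delta$ holds for all $\beta$ outside a discrete set.

This answers **Q3**. Part (i) needs neither small $\beta$ nor a convex class, so it covers MLPs with bounded weights. Part (ii) covers networks with analytic activations that output a categorical reward distribution, and it reaches $\mathcal K_{\min}$ itself. Its constants depend on the instance, the model and $\beta$. Part (iii) shows that a uniform polynomial rate needs a restriction on the model. Supporting results are in Appendix A and proofs are in Appendix B.

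## 4 Examples

**A sign that no surrogate sees.** Sargood et al. consider $(a,b)$ uniform on $[-1,1]^2$, with $R^*=-3(a^2+b^2)+2b-3$ and surrogates that reveal exactly $a$ and $b^2$. On the cell $\{|a|\ge s\}$, $0\le s<1$, we have $\log w_B=-3s^2-8/3$, so Theorem 1(iii) applies. Rankings therefore reveal that the hidden term is $\pm2|b|$ with equal probabilities, and that

$$g^{\mathrm{opt}}=-3(a^2+b^2)+\beta^{-1}\log\cosh(2\beta b)+\text{const}.$$

**One noisy surrogate gives completeness.** Let $Y$ have infinite support and let $Z_1=D(Y)+\eta$. Here $D$ is continuous and strictly monotone, and $\eta$ is independent of $Y$ with any law. The learner knows neither $D$ nor that law.

If $\mathbb E[f(Y)\mid Z]=0$, then $\mathbb E[f(Y)e^{isD(Y)}]\,\mathbb Ee^{is\eta}=0$ for all real $s$. The first factor is entire and vanishes for small $s$, hence everywhere. So $f(Y)=0$ almost surely. If $k=1$ and $\eta$ is Laplace, the hypothesis of Theorem 2(iii) holds as well.

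**The PL exception occurs.** Let $Z$ be uniform on $\{1,2\}$. Compare $W=Z$ with $\tilde W=\eta_1+\dots+\eta_Z$, where the $\eta_i$ are i.i.d. uniform on $[1,2]$. The conditional Laplace transforms are $h^z$ and $\tilde h^z$, with $h(t)=e^{-t}$ and $\tilde h(t)=\mathbb Ee^{-t\eta_1}$. The instances are equivalent by Lemma 1 below. By Jensen's inequality, their optimal tilts differ at every $\beta\ne1$.

**The noise law matters.** Suppose that $\xi$ were standard Laplace, $Z$ were binary, and the two laws $P_z$ had smooth positive densities on $[0,1]$. If $f_z$ is the conditional density of $X$, then $P_z$ has density $f_z-f_z''$. Transform $X$ by a smooth map that is $C^3$-close to the identity and equals it outside $[\frac14,\frac34]$. Then $f_z-f_z''$ stays positive on $[0,1]$ and zero elsewhere. This gives infinitely many equivalent instances, so boundedness alone does not explain Theorem 1.

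## 5 Related work

**Reward learning with missing information.** Sargood et al. (2026) supply our setting and the optimal composition. Paes et al. (2026) bound the effect of proxy error on tilts, and Dong et al. (2026) decompose the loss caused by a lossy representation. Siththaranjan et al. (2024) prove an impossibility result for pairwise comparisons with unrestricted hidden context. Our noise is known and our hidden variation is independent across items, so there is no conflict.

Other work restores identification with anchor labels (Fang et al., 2026) or repeated queries (Saravanan et al., 2026). Triples are known to help with annotator heterogeneity (Chidambaram et al., 2025) and correlated probit models (Cherapanamjeri et al., 2025). Our unknown is an arbitrary bounded conditional law of the reward.

**Unobserved heterogeneity.** Under PL, $e^{-X}$ is a duration with hazard $W$, observed through an unknown clock. Elbers and Ridder (1982) and Heckman and Singer (1984) identify such models when $W$ is a function of $Z$ times an independent factor. Honoré (1993) drops independence by using repeated spells. Theorem 1(iii) needs neither, at the price of bounded $\log W$.

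Changing the clock by subordination is classical (Hougaard, 1986), and our PL exception and lower bound use that idea. Completeness is standard in nonparametric instrumental variables (Newey and Powell, 2003). Kotekal (2024) finds related logarithmic rates when a Gaussian noise level is identified only through boundedness.

**Tools.** Lemma 2 uses the classical analytic configuration (Weyl, 1913) and is close in spirit to the common factors of Eremenko and Rubel (1996). Lemma 3 uses standard methods from the factorization theory of entire functions (Pólya, 1926; Goldstein, 1970). Ranking probabilities are iterated integrals, and Pfeffer et al. (2019) recover paths in finite-dimensional families from those of third order.

## 6 Conclusion

Outside degenerate cases, rankings of fresh items determine everything about a bounded oracle that matters for surrogate tilting. The mismatch in preference fitting can then be removed at every tilt strength.

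Several questions remain. We do not have a nonparametric upper rate matching Theorem 3(iii), an explicit exponent in Theorem 3(ii), or an efficient algorithm for $\hat P$. We do not know whether triples from a complete instance also rule out incomplete alternatives. The results assume that the noise law is exactly known, and we report no experiments.

## A Additional theoretical results

### A.1 Classical facts

Write $M(r,f)=\max_{|t|=r}|f(t)|$. We use the uniformization theorem and the following facts. For (F1)–(F4), see Boas (1954) and Hayman (1964).

- **(F1) Pólya.** If $\gamma,h$ are entire and $h(0)=0$, then $M(r,\gamma\circ h)\ge M(cM(r/2,h),\gamma)$ for an absolute constant $c>0$. Consequently, if $\gamma\circ h$ has finite order and $h$ is transcendental, then $\gamma$ has order zero.
- **(F2) Wiman.** A nonconstant entire $\gamma$ of order below $1/2$ has $\limsup_{r\to\infty}\min_{|w|=r}|\gamma(w)|=\infty$. It is therefore unbounded on every unbounded connected set.
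- **(F3) Phragmén–Lindelöf.** An entire function of order below $\pi/\vartheta$ that is bounded on the sides of a sector of opening $\vartheta$ is bounded in the sector. An entire $f$ with $\log M(r,f)=o(r)$ that is bounded on a line is constant.
- **(F4) Hadamard and Borel.** A nonzero entire $f$ of finite order $\varrho$ equals $e^QE$, where $Q$ is a polynomial of degree at most $\varrho$ and the order of $E$ is the convergence exponent of the zeros of $f$. If that exponent is below $\varrho$, then $\varrho$ is an integer. There is at most one $c\in\mathbb C$ for which the zeros of $f-c$ have exponent below $\varrho$.
- **(F5) Frisch and Łojasiewicz.** The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967). If $u,e$ are such functions and $e$ vanishes at every zero of $u$ in the cube, then $|e|\le C|u|^\alpha$ on the cube for some $C,\alpha>0$ (Bierstone and Milman, 1988).

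### A.2 What rankings record

Let $F$ be the distribution function of $X$, so that $V=F(X)$ is uniform. For bounded Borel $a$, define

$$s_a(v)=\mathbb E[a(Z)\mid V=v],\qquad S_a(v)=\int_0^vs_a=\mathbb E[a(Z)\mathbf 1\{V\le v\}].$$

In particular, $s_1=1$ and $S_1(v)=v$.

> **Lemma 1 (Rank profile).** $Q_m(P)$ determines every integral $\int_0^1S_{a_1}\cdots S_{a_{m-1}}s_b\,dv$. Moreover, $P\equiv\tilde P$ if and only if $S_a=\tilde S_a$ for all $a$.

### A.3 Entire parametrizations

> **Lemma 2 (Common parametrization).** Let $(f_i)$ and $(\tilde f_i)$ be families of entire functions over one index set, with $f_0$ nonconstant. Suppose that $f_i=\tilde f_i\circ\tau$ for all $i$, where $\tau$ is holomorphic on a disc $D$. Then there are entire functions $h,\tilde h,\gamma_i$ with
> $$f_i=\gamma_i\circ h,\qquad\tilde f_i=\gamma_i\circ\tilde h,\qquad h=\tilde h\circ\tau\ \text{ on }D.$$

> **Lemma 3 (Few factorizations).** Let $Y$ be bounded and let $f=\gamma\circ h$ with $\gamma,h$ entire.
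>
> (a) If $f(t)=\mathbb Ee^{-tW}$, then $h$ is affine or $\gamma$ is a polynomial.
>
> (b) If $f(x)=\mathbb E\,\Phi(x-Y)$, with $\Phi$ the normal distribution function, then $h$ or $\gamma$ is affine.

### A.4 Completeness

> **Lemma 4 (Density).** If $P$ is complete, the linear spaces $\{s_a\}$ and $\{S_a\}$ are dense in $L^2(0,1)$, and $P$ is identified.

## B Proofs

### Lemma 1 (rank profile)

The integral equals

$$\mathbb E\Big[b(Z_m)\prod_{i<m}a_i(Z_i)\,\mathbf 1\{\text{item }m\text{ ranks first}\}\Big].$$

By exchangeability, labelling a ranked list uniformly at random recovers the joint law of the $Z_i$ and their ranking. So $Q_m$ determines the integral.

Taking every $a_i=1$ and letting $m$ vary gives all moments of $s_b$, and these determine $s_b$. Conversely, the $S_a$ determine the law of $(Z,V)$, and sorting by $V$ is the same as sorting by $X$. ∎

### Lemma 2 (common parametrization)

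We build the Riemann surface of the curve $(f_i)$.

*Branches.* A *branch* is a family $u=(u_i)$ of functions holomorphic on a common disc about $0$, with two properties:

- $u_0(\zeta)=c+\zeta^n$ for some $c\in\mathbb C$ and $n\ge1$;
- the positive exponents occurring in the Taylor series of the $u_i$ have greatest common divisor $1$.

We identify branches that agree near $0$ after a substitution $\zeta\mapsto\omega\zeta$ with $\omega^n=1$.

Let $f$ be any family holomorphic on a common neighbourhood of $t$, with $f_0$ nonconstant. Choose a local coordinate $x$ at $t$ with $f_0=f_0(t)+x^N$. Let $d$ be the greatest common divisor of the positive exponents of the $f_i$ in $x$. Then $f=u(x^d)$ for a branch $u$.

Suppose also that $f=u'\circ\zeta$, for a branch $u'$ with exponent $n'$ and a germ $\zeta$ vanishing at $t$. Then $\zeta^{n'}=x^N$, so $\zeta=\omega x^{N/n'}$ with $\omega^{n'}=1$. The divisor condition gives $N/n'=d$, so $u'=u$. Write $[f]_t$ for this unique branch. By uniqueness,

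$$[f\circ\sigma]_t=[f]_{\sigma(t)}\quad\text{for nonconstant holomorphic }\sigma.\tag{1}$$

*Charts.* For a branch $u$, the map $\zeta\mapsto[u]_\zeta$ is injective. Indeed, if $[u]_\zeta=[u]_{\zeta'}$ with $\zeta\ne\zeta'$, then $\zeta'=\omega\zeta\ne0$ with $\omega^n=1$ and $\omega\ne1$. At both points $u_0$ is a local coordinate, in which each $u_i$ has the same expansion. Hence $u_i(\omega\,\cdot)=u_i$ for all $i$, contradicting the divisor condition.

Use these maps as charts on the set of branches. If two charts meet at a branch $w$, each of their families is locally of the form $w\circ\sigma$. Here $\sigma$ is injective by (1) and the preceding paragraph. So the transition maps are holomorphic.

*Separation.* Branches with different $c$ are separated by the value of $u_0$. Suppose that $u,u'$ have the same $c$ and exponents $n,n'$, and that their charts meet at noncentral points arbitrarily near the centres. Such points can be written as $x_0^{n'}$ and $\omega x_0^{n}$ with $\omega^{n'}=1$. Then $u(x^{n'})=u'(\omega x^n)$ near $x_0$, and hence near $0$ by the identity theorem. By (1), $u=u'$. The space is therefore Hausdorff, and its components are Riemann surfaces.

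*Uniformization.* The functions $u\mapsto u_i(0)$ are holomorphic on this space. By (1), the maps $t\mapsto[f]_t$ and $t\mapsto[\tilde f]_t$ are holomorphic on $\mathbb C$, and $[f]_t=[\tilde f]_{\tau(t)}$ on $D$. So both maps land in one component $\Sigma$.

Since $\mathbb C$ maps nonconstantly into $\Sigma$, Liouville's theorem shows that the universal cover of $\Sigma$ is not the disc. Since $\Sigma$ carries a nonconstant holomorphic function, the cover is not the sphere. Hence it is $\mathbb C$.

Lift the two maps to entire functions $h,\tilde h$, chosen so that $h=\tilde h\circ\tau$ at one point of $D$, and thus on all of $D$. Let $\gamma_i$ be the pullback of $u\mapsto u_i(0)$ to the cover. ∎

### Lemma 3 (few factorizations)

In both parts $f$ is nonconstant, so $\gamma$ and $h$ are nonconstant. We may assume $h(0)=0$.

**(a)** Here $\log M(r,f)=O(r)$, and $f$ is bounded on every half-plane $\operatorname{Re}t\ge c$.

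Suppose that $h$ is a polynomial of degree at least $2$. The roots of $h(t)=w$ have a mean $\bar t$ that does not depend on $w$. So every $w$ has a preimage with $\operatorname{Re}t\ge\operatorname{Re}\bar t$. Then $\gamma$ is bounded, a contradiction.

Suppose that $h$ and $\gamma$ are both transcendental. By (F1), $\gamma$ has order zero. It is bounded on the connected set $h(i\mathbb R)$, so this set is bounded by (F2). For each $K$ we have $M(s,\gamma)\ge s^K$ for large $s$. Then (F1) gives, for large $r$,

$$K\log\big(cM(r/2,h)\big)\le\log M(r,f)=O(r).$$

As $K$ is arbitrary, $\log M(r,h)=o(r)$. By (F3), $h$ is constant, a contradiction.

**(b)** We have

$$f'(x)=e^{-x^2/2}A(x),\qquad A(x)=(2\pi)^{-1/2}\,\mathbb Ee^{xY-Y^2/2},$$

and $A$ is nonzero and of exponential type. So $f$ has order $2$, while $f'=\gamma'(h)h'$ has $O(r)$ zeros in $|x|\le r$, counted with multiplicity. Also, $f(x)\to1$ as $x\to\infty$ in the sector $|\arg x|\le\pi/8$, and $f(x)\to0$ in the opposite sector.

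*Polynomial case.* Suppose that $h$ has degree $d\ge2$. Then $\gamma'$ has order $2/d$ and only $O(r^{1/d})$ zeros in $|w|\le r$. By (F4), $2/d$ is an integer, so $d=2$. Hence $f(x)=f(2x_0-x)$ for some $x_0\in\mathbb C$. Letting $x\to+\infty$ gives $1=0$.

*Transcendental case.* Suppose that $h$ is transcendental. By (F1), $\gamma$ has order zero and $h$ has order at most $2$. By (F2), $h$ is bounded on the two sectors. The order of $h$ exceeds $1$, since otherwise (F3), applied to the complementary sectors of opening $3\pi/4$, would make $h$ bounded.

Assume that $\gamma$ is not affine. Then $\gamma'$ is nonconstant of order zero, so it has a zero $c$. For every such $c$, the function $h-c$ has $O(r)$ zeros, because they are zeros of $f'$. By (F4) there is only one such $c$, so $\gamma'$ is a constant times a power of $w-c$.

It follows that $f-\gamma(c)$ is a constant times a power of $h-c$, and has $O(r)$ zeros. By (F4),

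$$f-\gamma(c)=e^QE,$$

with $\deg Q\le2$ and $E$ of order at most $1$. Differentiating gives $e^{Q+x^2/2}=A/(Q'E+E')$, which has order at most $1$. Therefore $Q+x^2/2$ is affine. So $f\to\gamma(c)$ at both ends of the real axis, contradicting the limits $0$ and $1$. ∎

### Theorem 1 (Identification)

Let $\tilde P\equiv P$. For each cell $B$, set $f_B=L_B$ under PL, and $f_B(x)=\mathbb E[\Phi(x-Y)\mid Z\in B]$ under Thurstone noise. Drop the subscript when $B=\mathbb R^k$. These functions are entire. The distribution function of $X$ given $Z\in B$ is $f_B(e^{-x})$ under PL and $f_B(x)$ under Thurstone noise.

By Lemma 1,

$$f_B=\tilde f_B\circ\tau\quad\text{for every cell }B,\qquad\text{where }\tau=\tilde f^{-1}\circ f.$$

The map $\tau$ is an increasing real analytic bijection, of $(0,\infty)$ under PL and of $\mathbb R$ under Thurstone noise. It extends holomorphically to a disc about $1$, where the identities persist. Lemma 2 then gives $h,\tilde h,\gamma_B$. If $h$ and $\tilde h$ are both affine, so is $\tau$.

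**(i)** Suppose first that $\gamma$ is affine. Then $h$ is not, so every $\gamma_B$ is affine by Lemma 3(b). Each $f_B$ is then an affine function of $f$ with the same limits $0$ and $1$, so $f_B=f$. Gaussian convolution is injective, so $Z$ and $Y$ are independent.

If $Z$ and $Y$ are dependent, $\gamma$ is therefore not affine. By Lemma 3(b), $h$ and $\tilde h$ are affine, so $\tau(x)=\lambda x+c$ with $\lambda>0$. Both $\log f(x)$ and $\log\tilde f(x)$ are asymptotic to $-x^2/2$ as $x\to-\infty$, which forces $\lambda=1$. Deconvolving on each cell shows that $\tilde P$ is a translate of $P$.

If $Z$ and $Y$ are independent, Lemma 1 and deconvolution show that the equivalent instances are exactly the independent ones with marginal $p$. They are not all translates, but each has a constant optimal composition.

**(ii)** If some $\gamma_B$ is not a polynomial, then $h$ and $\tilde h$ are affine by Lemma 3(a). Since $\tau$ is a bijection of $(0,\infty)$, we get $\tau(t)=\lambda t$. By uniqueness of Laplace transforms, $(Z,W)$ and $(\tilde Z,\lambda\tilde W)$ have the same law. So $\tilde P$ is a translate of $P$.

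**(iii)** Suppose that $P$ is not identified, so that (ii) applies. As $r\to\infty$ we have $\log L_B(-r)\sim w_Br$. Hence $|h(-r)|\to\infty$, and

$$\log L_B(-r)\sim\deg\gamma_B\cdot\log|h(-r)|.$$

Therefore $w_B/w_{B'}=\deg\gamma_B/\deg\gamma_{B'}$ is always rational. Taking $B'=\mathbb R^k$ gives $\deg\gamma_B\le\deg\gamma$. So every $L_B$ lies in the span of $1,h,\dots,h^{\deg\gamma}$, and the conditional laws span a finite-dimensional space. ∎

### Lemma 4 (density)

Let $\psi\in L^2(0,1)$ be orthogonal to every $s_a$. Put $f(y)=\mathbb E\,\psi(F(y+\xi))$. Then $\mathbb E[a(Z)f(Y)]=0$ for all $a$, so $\mathbb E[f(Y)\mid Z]=0$. We claim that $f$ is real analytic on an open interval containing the support of $Y$.

Under Thurstone noise, with $\phi$ the normal density,

$$f(y)=e^{-y^2/2}\int\psi(F(x))\,\phi(x)\,e^{xy}\,dx .$$

We have $\int\psi(F)^2F'<\infty$ and $F'(x)\ge c\,\phi(x)e^{-C|x|}$. By Cauchy–Schwarz, the integral converges absolutely for all complex $y$.

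Under PL, with $w=e^y$ and $L=L_{\mathbb R^k}$,

$$f(y)=w\int_0^\infty\psi(L(t))\,e^{-wt}\,dt .$$

We have $\int\psi(L)^2|L'|<\infty$ and $|L'(t)|\ge c\,e^{-3w_0t/2}$, where $w_0=\operatorname{ess\,inf}W>0$. By Cauchy–Schwarz, the integral converges absolutely for $\operatorname{Re}w>3w_0/4$.

This proves the claim. In particular $f$ is continuous and bounded on the support of $Y$, so it vanishes there by completeness. The support is infinite and compact, so $f$ vanishes on the whole interval. Uniqueness of Laplace transforms gives $\psi=0$.

Thus $\{s_a\}$ is dense. Integration from $0$ is a bounded operator on $L^2(0,1)$ with dense range, so $\{S_a\}$ is dense too.

Finally, $s_a$ depends linearly on the measure $\mathbb E[a(Z);Y\in\cdot\,]$, and every $a$ is a uniform limit of simple functions. So the laws of $Y$ on cells span an infinite-dimensional space. By Theorem 1, $P$ is identified. ∎

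### Theorem 2 (List Length)

Suppose that $\tilde P\equiv_3P$. By Lemma 1, $\langle S_a,S_b\rangle=\langle\tilde S_a,\tilde S_b\rangle$ in $L^2(0,1)$. By Lemma 4, $S_a\mapsto\tilde S_a$ extends to a linear isometry $U$ of $L^2(0,1)$ into itself. Any isometry satisfies

$$U^*f=f\ \Longrightarrow\ Uf=f,\tag{2}$$

because $\|Uf-f\|^2=2\|f\|^2-2\langle f,U^*f\rangle$.

Pairs determine $\int S_a$, so $U^*1=1$ and hence $U1=1$. Also $Uv=v$, since $S_1=\tilde S_1=v$.

It suffices to prove

$$\langle v\,Uf,\,Ug\rangle=\langle vf,g\rangle\quad\text{for all }f,g\in L^2(0,1).\tag{3}$$

Indeed, if $Uv^j=v^j$, then (3) gives $U^*v^{j+1}=v^{j+1}$, and (2) gives $Uv^{j+1}=v^{j+1}$. So $U$ fixes all polynomials and is the identity. Then $\tilde P\equiv P$ by Lemma 1, and $\tilde P$ is a translate by Lemma 4.

**(i)** The law $Q_4$ determines $\int S_1S_aS_b\,s_1=\langle vS_a,S_b\rangle$. So (3) holds on a dense subspace, and hence everywhere.

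**(ii)** If $\tilde P$ is complete, then $U$ is onto by Lemma 4. The law $Q_3$ determines $\int S_aS_{a'}s_b$, so

$$\langle\tilde s_b\,Uf,Ug\rangle=\langle s_bf,g\rangle\quad\text{for all }f,g.$$

Since $U$ is onto, $\tilde s_b\,Uf=U(s_bf)$. Taking $f=1$ gives $\tilde s_b=Us_b$. Taking $f=v$ then gives $v\,Us_b=U(vs_b)$. The $s_b$ are dense, so $U$ commutes with multiplication by $v$. This proves (3).

**(iii)** Let $H$ be the distribution function of $\xi_1-\xi_2$. On finite signed measures, define the skew-symmetric form

$$\Omega(\nu,\nu')=\iint\big(H(y-y')-\tfrac12\big)\,\nu(dy)\,\nu'(dy').$$

The law $Q_2(P)$ is determined by $p$ and the values $\Omega(P_z,P_{z'})$.

Put $\nu(dy)=(y-\mathbb EY)P_Y(dy)$ and

$$\kappa(y)=\Omega(\nu,\text{point mass at }y)=\mathrm{Cov}(Y,H(Y-y)).$$

The function $\kappa$ is positive, bounded and real analytic on $\mathbb R$. Writing $P_z\kappa=\int\kappa\,dP_z$, keep the marginal $p$ and define

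$$\tilde P_z=P_z+\varepsilon\,(P_z\kappa)\,\nu .$$

For small $\varepsilon>0$ these are probability laws, since $\nu$ has total mass zero and $P_z\ge cP_Y$. Moreover $\tilde P_Y$ and $P_Y$ have the same null sets. By skew-symmetry,

$$\Omega(\tilde P_z,\tilde P_{z'})=\Omega(P_z,P_{z'})+\varepsilon(P_z\kappa)(P_{z'}\kappa)-\varepsilon(P_{z'}\kappa)(P_z\kappa)=\Omega(P_z,P_{z'}).$$

Hence $\tilde P\equiv_2P$.

*$\tilde P$ is complete.* If $\tilde P_zf=0$ for almost every $z$, then completeness of $P$ gives $f=-\varepsilon(\nu f)\kappa$ almost everywhere. Since $\nu\kappa=\Omega(\nu,\nu)=0$, we get $\nu f=0$, and so $f=0$.

*The compositions differ.* Let $f(y)=e^{\beta y}$, so that $\nu f>0$. If $g^{\mathrm{opt}}_{\tilde P}-g^{\mathrm{opt}}_P$ were constant, then $P_z\kappa$ would be proportional to $P_zf$. By completeness, $\kappa$ would be proportional to $e^{\beta y}$ on the support of $Y$, and hence on $\mathbb R$ by analyticity. This is impossible, as $\kappa$ is positive and bounded. ∎

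### Theorem 3 (Learning)

Each $\hat T_j$ averages $n$ independent variables in $[0,1]$ with mean $T_j(P)$. So $\mathbb E|\hat T_j-T_j(P)|\le1/(2\sqrt n)$. The triangle inequality and the choice of $\hat P$ give

$$\mathbb E\sum_{j:\,\ell_j\le m}2^{-j}\,|T_j(\hat P)-T_j(P)|\le\frac1{\sqrt n}+\frac1n\le\frac2{\sqrt n}.\tag{4}$$

**(i)** By (4), every subsequence has a further subsequence along which, almost surely, $T_j(\hat P)\to T_j(P)$ for all relevant $j$. These are all $j$ in the first case, and those with $\ell_j\le4$ in the second.

The set $\mathcal P$ is weakly compact. Each $T_j$ is weakly continuous, because ranking probabilities are continuous in the rewards. Moments determine laws on a cube. So every limit point of $\hat P$ is equivalent to $P$ in the first case, and $\equiv_4P$ in the second. By hypothesis or by Theorem 2(i), it is a translate of $P$.

The map $(P',g)\mapsto J_{P'}(g)$ is continuous on $\mathcal P\times\mathcal G$ and invariant under translation of $P'$. Therefore $\sup_{\mathcal G}|J_{\hat P}-J_P|\to0$ in probability. Finally,

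$$\mathcal E_P(\hat g)-\min_{\mathcal G}\mathcal E_P\le2\sup_{\mathcal G}|J_{\hat P}-J_P|.$$

**(ii)** Put $u_j(\theta)=T_j(P^\theta)-T_j(P)$ and $e(\theta)=\mathcal E_P(g^{\mathrm{opt}}_{P^\theta})$. Under both noise models, ranking probabilities are real analytic in the rewards. So $u_j$ and $e$ are built from integrals of jointly analytic functions over compact sets, and are real analytic near $\Theta$.

By (F5), finitely many functions $u_1,\dots,u_K$ have the same common zeros in $\Theta$ as the whole family. At such a zero $P^\theta\equiv P$, so $e(\theta)=0$ because $P$ is identified. By (F5) again,

$$e\le C\Big(\sum_{j\le K}u_j^2\Big)^{\alpha}\quad\text{on }\Theta,$$

and we may take $\alpha\le1/2$. Set $m_0=\max_{j\le K}\ell_j$. The claim follows from (4) and Jensen's inequality.

**(iii)** *An unbounded alternative with the same rankings.* Under Thurstone noise, let

$$Y_\varepsilon=(1+\varepsilon)Y+\sqrt{2\varepsilon+\varepsilon^2}\,G,$$

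with $G$ an independent standard normal. Given $(Z,Y)$, the utility $Y_\varepsilon+\xi$ has the law of $(1+\varepsilon)X$. Also, $\mathbb E[e^{\beta Y_\varepsilon}\mid Z,Y]$ is a constant times $e^{\beta(1+\varepsilon)Y}$.

Under PL, given $(Z,Y)$, let $W_\varepsilon=e^{Y_\varepsilon}$ be Gamma with shape $W/\varepsilon$ and scale $\varepsilon$. Then

$$\mathbb E[e^{-tW_\varepsilon}\mid Z,Y]=e^{-W\log(1+\varepsilon t)/\varepsilon}.$$

So $Y_\varepsilon+\xi$ is again distributed as a fixed increasing function of $X$. Also,

$$\mathbb E[W_\varepsilon^\beta\mid Z,Y]=\varepsilon^\beta\,\frac{\Gamma(W/\varepsilon+\beta)}{\Gamma(W/\varepsilon)}=W^\beta\Big(1+\frac{\varepsilon\beta(\beta-1)}{2W}+O(\varepsilon^2)\Big).$$

In both models the ranking laws are unchanged, while the optimal composition moves by $\varepsilon\delta(z)+\text{const}+O(\varepsilon^2)$, uniformly in $z$.

*Clipping.* Let $\tilde P$ be the law obtained by clipping $Y_\varepsilon$ to $I$. By a Chernoff bound, for small $\varepsilon$ clipping occurs with conditional probability at most $2e^{-c_1/\varepsilon}$. By Cauchy–Schwarz, it changes the conditional $\beta$-moments above by $O(e^{-c_1/(2\varepsilon)})$. Since $\delta(Z)$ is nonconstant,

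$$\mathrm{TV}(\rho_P,\rho_{\tilde P})\ge c_2\varepsilon .$$

*Testing.* Take $\varepsilon=c_1/\log(8N)$. With probability at least $3/4$, none of the $N$ items is clipped. So the data laws under $P$ and $\tilde P$ are within $1/4$ in total variation.

Under one of the two instances, with probability at least $3/8$, the learner's $\rho_{\hat g}$ is then at distance at least $c_2\varepsilon/2$ from its target. Pinsker's inequality gives an expected excess of at least $\frac3{16}c_2^2\varepsilon^2$, as claimed.

*The condition on $\delta$.* Suppose that $Z$ and $Y$ are dependent. Choose a cell $B$ on which the law of $Y$ differs from $P_Y$. Let $\Lambda_B$ and $\Lambda$ be the moment generating functions of these two laws.

If $\delta(Z)$ is constant at $\beta$, then under Thurstone noise $\Lambda_B'(\beta)/\Lambda_B(\beta)=\Lambda'(\beta)/\Lambda(\beta)$. Under PL, either $\beta=1$ or $\Lambda_B(\beta-1)/\Lambda_B(\beta)=\Lambda(\beta-1)/\Lambda(\beta)$.

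If either identity held on a set with a finite accumulation point, it would hold for all real $\beta$. Then $\Lambda_B=\Lambda$ at all nonnegative integers. The bounded variable $W$ would have the same moments under both laws, a contradiction. ∎
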